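# Speeding up Minimax Replanning by Repairing Plans Instead of Distances

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we study exact replanning in finite nondeterministic domains with positive costs. Minimax LPA\* expands each state up to twice per search, even if its best action stays the same. We describe an algorithm that expands each state at most once, and only if the choice stored for it is no longer optimal. The algorithm stores one best action per state and one worst outcome per action. If $k\ge1$ cost changes or new outcomes invalidate $\Delta$ of these choices in a domain of size $m$, it replans in worst-case time $O((k+\Delta)\sqrt m\log m)$, no matter how many goal distances change. The bound on expansions also holds for searches that use heuristics and stop early. The time bound is for searches without heuristics.

## 1 Introduction

Likhachev and Koenig introduced Minimax LPA\* to speed up the searches of the parti-game algorithm [1, 2]. Their main theorem states that a search expands each state at most twice and yields a plan of minimal worst-case cost. Like DynamicSWSF-FP [3], which it generalizes, Minimax LPA\* works by correcting stored goal distances. However, one change can alter all goal distances and leave the plan intact. In this paper, we develop Minimax Plan Repair, which corrects the plan and leaves the distances implicit. It expands exactly those states and actions whose stored choice has become wrong, each of them once. Without heuristics, it needs $O(\sqrt m\log m)$ time per change and per expansion in a domain of size $m$. To our knowledge, no such bound was known for minimax search, or even for mixed batches of cost increases and decreases in deterministic domains.

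The closest earlier results concern deterministic domains. Frigioni, Marchetti-Spaccamela and Nanni [4] also obtain $O(\sqrt m\log m)$ time per unit of change, but their bound is amortized and counts every changed distance as a unit. The ball-and-string algorithm [5] keeps the changes to a shortest-path tree minimal but still visits the vertices whose distances change. Truncated incremental search [6] saves expansions by giving up optimality.

We build on several known ideas. Our order of repairs comes from Knuth's generalization of Dijkstra's algorithm [7], the keys of [1, 3], and the view of Dijkstra's algorithm as a pivot rule [8]. Our data structures adapt Euler-tour trees [9] and Frederickson's tables for pairs of clusters [10], which Eppstein [11] used to perform network simplex pivots in $O(\sqrt m)$ time. Such tables find the most violated edge. This suits a single change in a deterministic domain, where we expect that [5] and [11] can be combined to give a bound like ours. In general, however, the most violated edge can leave a state whose choice is correct. Our main technical contribution is a way to find the *earliest* violation instead, and to charge the work to the choices that have to change (Section 4).

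## 2 Replanning in the Parti-Game Algorithm

The parti-game algorithm divides a continuous domain into cells, which become the states of a search problem. It starts with one outcome per action and adds further outcomes as it observes them. After each addition, it needs a plan that minimizes the worst-case cost of reaching the goal. If no plan has finite cost, it refines the cells.

A corridor shows why correcting distances can be wasteful. Suppose that the agent has to traverse $s_n,\dots,s_1,s_{goal}$ in this order and that the cost of the last move increases by a finite amount. Minimax LPA\* with the zero heuristic expands all $n$ states twice, first to set their g-values to infinity and then to set them to the new distances. Yet every state keeps its action. Minimax Plan Repair expands no state in this case and finishes in $O(\sqrt n\log n)$ time.

## 3 Minimax Plan Repair

### 3.1 Notation

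We follow [1]. $S$ is the finite set of states, $A(s)$ is the set of actions of $s$, and $Succ(s,a)\neq\emptyset$ is the set of outcomes of $a\in A(s)$. Outcome $s'$ costs $0<c(s,a,s')\le\infty$. The minimax goal distances satisfy $gd(s_{goal})=0$ and, for $s\ne s_{goal}$,
$$gd(s)=\min_{a\in A(s)}\ \max_{s'\in Succ(s,a)}\big(c(s,a,s')+gd(s')\big).$$
A state is *solvable* iff its distance is finite. The *size* $m$ of the domain is the number of states plus the number of triples $(s,a,s')$. A *change* either raises or lowers the cost of one outcome or adds one outcome to an action. Additions, subtractions and comparisons take constant time.

We turn the domain into a graph with positive, finite edge lengths. For this purpose, we compute with numbers $\alpha\Omega+\beta+\gamma\epsilon$ and compare them lexicographically as triples $(\alpha,\beta,\gamma)$. Thus, $\Omega$ is very large and $\epsilon$ is very small. The symbol $\infty$ exceeds all of these numbers. The *nodes* are the states and the actions, where different states have different actions. Each state $s\neq s_{goal}$ contributes the following edges:

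- an edge $(s,a)$ of length $\epsilon$ for each $a\in A(s)$;
- an edge $(a,s')$ of length $c(s,a,s')-\epsilon$ for each outcome $s'$ of $a$, with $2\Omega$ in place of an infinite cost;
- a *give-up edge* $(s,s_{goal})$ of length $\Omega$.

We write $\ell$ for lengths. Let $d(s)=gd(s)$ if $s$ is solvable and $d(s)=\Omega$ otherwise. For an action $a$, let $d(a)=\max_{(a,y)}(\ell(a,y)+d(y))$. Then
$$d(s)=\min_{(s,y)}\big(\ell(s,y)+d(y)\big)\qquad(s\ne s_{goal}).$$
An edge $(x,y)$ is *tight* iff $d(x)=\ell(x,y)+d(y)$. The tight edges of a solvable state lead to its optimal actions, and those of an action lead to its worst outcomes. The only tight edge of an unsolvable state is its give-up edge.

### 3.2 Pointers and Values

Every state other than $s_{goal}$ stores one of its outgoing edges as its *pointer*. Every action either stores a pointer or is *suspended*. The pointers always form a forest. Initially, every state gives up and every action points to an arbitrary outcome. The *value* $v(x)$ is the length of the pointer path from $x$ if this path ends in $s_{goal}$, and $\infty$ otherwise. Values are not stored explicitly.

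A node other than $s_{goal}$ is *wrong* iff it has no tight pointer at the start of the search, that is, after the changes have been made. $\Delta$ denotes the number of wrong nodes.

Each edge $e=(x,y)$ has two *ports*. Its *tail port* is owned by $x$ and has value $v(x)$. Its *head port* is owned by $y$ and has value $\ell(e)+v(y)$. If $x$ is a state, then $p(e)$ denotes the tail port and $q(e)$ the head port. If $x$ is an action, the roles are reversed. In both cases, $v=d$ implies $v(p(e))\le v(q(e))$. There are two kinds of *defects*:

- An edge $e$ is *violated* iff $v(q(e))<v(p(e))$. Its *key* is $v(q(e))$.
- A suspended action is *ready* iff the head ports of all of its outgoing edges have finite values. Its *key* is the largest of these values.

We write $\theta$ for the smallest key of any current defect, with $\theta=\infty$ if there is none.

### 3.3 Algorithm

Figure 1 shows the algorithm, and numbers in curly braces refer to its lines. To *expand* a node means to give it a new pointer {01, 03}. This implicitly changes the values of all nodes whose pointer paths pass through it.

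```
procedure Repair(f)
{01} if f is a violated edge leaving a state x, make f the pointer of x;
{02} if f is a violated edge leaving an action x, suspend x;
{03} if f is a ready action x, make an outgoing edge of x with the
     largest head-port value the pointer of x;

procedure ComputePlan()
{04} while there is a defect
{05}     Repair(a defect with the smallest key);
```
*Figure 1: Minimax Plan Repair*

**Theorem 1** *For every finite domain with positive costs, the following hold.*

*(a) ComputePlan() expands exactly the wrong nodes, each of them once. It suspends only wrong actions, each at most once, and thus terminates. No algorithm that ends with tight pointers for all nodes can change fewer pointers.*

*(b) On termination, $v=d$. From every solvable state $s$, executing the actions given by the pointers reaches $s_{goal}$ with cost at most $gd(s)$.*

*(c) There is a deterministic implementation that uses $O(m\log m)$ space and performs the first search in $O(m\log^2m)$ time. It processes any later batch of $k\geq1$ changes, including the search, in worst-case time*
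$$O\big(\min\{(k+\Delta)\sqrt m\log m,\ \ k+m\log^2m\}\big).$$
*After each search, it can report any minimax goal distance in $O(\log m)$ time.*

We prove (a) and (b) here and (c) in Section 4.

**Lemma 1** *In every pointer forest, $\min(v(x),\theta)=\min(d(x),\theta)$ for all nodes $x$.*

*Proof.* Otherwise, choose a node $x$ with $v(x)\ne d(x)$ for which $\mu=\min(v(x),d(x))<\theta$ is smallest. Clearly, $x\neq s_{goal}$. Since lengths are positive, every edge $(x,y)$ with $\ell(x,y)+\min(v(y),d(y))\le\mu$ has $v(y)=d(y)$.

Let $x$ be a state. If $v(x)=\mu$, then its pointer shows that $d(x)\le\mu$, so $v(x)=d(x)$. If $d(x)=\mu<v(x)$, then a tight edge of $x$ is violated with key $\mu<\theta$. Both cases are contradictions.

Let $x$ be an action. If $v(x)=\mu<d(x)$, then some edge has $\ell(x,y)+d(y)>\mu$ and hence $\ell(x,y)+v(y)>\mu$. This edge is violated with key $\mu$. If $d(x)=\mu<v(x)$, then all outgoing edges have $\ell(x,y)+v(y)=\ell(x,y)+d(y)\le\mu$. Thus, $x$ is suspended and ready with key $\mu$. Both cases contradict $\mu<\theta$. ∎

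**Lemma 2** *Repairing a defect with the smallest key $\theta$ creates no cycle, leaves $\min(v(z),\theta)$ unchanged for every node and port $z$, and creates no defect with a key below $\theta$.*

*Proof.* Let $x$ be the repaired node. A new pointer leads to a node $y$ with $v(y)<\theta<v(x)$, so $y$ is not in the subtree of $x$. Only values in this subtree change. They are at least $\theta$ before and after the repair, because this is true of $v(x)$.

The truncated values determine which edges are violated with a key below $\theta$, and which suspended actions are ready with such a key. A newly suspended action has an outgoing edge whose head-port value was above $\theta$ and thus remains at least $\theta$. ∎

Hence, $\theta$ never decreases during a search. We call a node $x$ *settled* iff $v(x)<\theta$, or $x$ is a state with $v(x)=\theta<\infty$.

**Lemma 3** *A settled node $x$ has $v(x)=d(x)$. Its pointer and value do not change during the rest of the search.*

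*Proof.* If $v(x)<\theta$, then $v(x)=d(x)$ by Lemma 1. Otherwise, $x$ is a state that points to a node of value below $\theta$. Thus, $d(x)\le v(x)=\theta$, and Lemma 1 gives $d(x)\ge\theta$.

Later repairs change only pointers of states with values above $\theta$ and of actions with values at least $\theta$. The pointer path from $x$ contains no such node. ∎

*Proof of Theorem 1(a) and (b).* Suppose that a state $x$ is expanded with key $\theta$. It is then settled with $d(x)=\theta$ and is never expanded again. Its old pointer $(x,w)$ had $\ell(x,w)+v(w)>\theta$. If this pointer were tight, then $d(w)<\theta$, and Lemma 1 would give $\ell(x,w)+v(w)=\theta$. Thus, $x$ is wrong.

Suppose that an action $x$ is suspended with key $\theta=v(x)$. Its pointer $(x,w)$ has $v(w)<\theta$, so $\ell(x,w)+d(w)=\theta$. The violated edge $(x,y)$ has $\ell(x,y)+v(y)>\theta$, and hence $\ell(x,y)+d(y)>\theta$ by Lemma 1. Thus, the removed pointer is not tight. When an action is expanded, all of its outcomes have values below $\theta$ and are settled. Its new pointer is therefore tight and is never removed.

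It follows that only wrong nodes are repaired, each as often as claimed, and that the search terminates. Then $\theta=\infty$, and Lemma 1 gives $v=d$. All pointers are now tight, so every wrong node has been expanded. Any algorithm that ends with tight pointers has to change the pointers of these nodes.

Finally, if a solvable state $s$ points to $a$, then every outcome $s'$ of $a$ satisfies $c(s,a,s')+gd(s')\le gd(s)$. Thus, no state repeats during execution, and the costs sum to at most $gd(s)$. ∎

### 3.4 Heuristics

Let $h(s)=h(s_{current},s)$ be finite heuristics that satisfy $h(s')\le h(s)+c(s,a,s')$ for all outcomes, as in [1]. Set $h(a)=h(s)+\epsilon$ for $a\in A(s)$. Replace each length $\ell(x,y)$ with the lexicographically ordered pair
$$[\ell(x,y)+h(x)-h(y);\ \ell(x,y)].$$

**Corollary 1** *With these lengths, ComputePlan() can stop as soon as $v(s_{current})\le\theta$. It then expands each state $s$ at most once, and only if $s$ is wrong and $[d(s)+h(s);d(s)]\le[d(s_{current})+h(s_{current});d(s_{current})]$. If $s_{current}$ is solvable, the pointers give an optimal plan from it.*

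*Proof.* The new lengths are positive. The equations for $d$ are now solved by $[d(x)+h(x)-h(s_{goal});d(x)]$, with the same tight edges. The proofs above use only these facts, and they allow any initial forest, including one left by a search that stopped early.

A state is expanded with its new distance as its key $\theta$. At that time $\theta<v(s_{current})$, so the new distance of $s_{current}$ is at least $\theta$ by Lemma 1. When the search stops, $s_{current}$ is settled. A settled solvable state other than $s_{goal}$ has a tight pointer to an action. All outcomes of this action have new distances below $\theta$ and are settled by Lemma 1. Thus, execution uses only optimal actions. ∎

We do not claim the time bound of Theorem 1(c) for this variant.

## 4 Finding the Defects

A single repair can create or remove many defects, so we cannot afford to list them. Instead, we test whole groups of edges at once. In this section, searches use no heuristics and run to completion. Each search therefore starts with a spanning tree $T$ of pointers. We write $t$ for the values in $T$ under the current lengths.

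### 4.1 Blocks and Groups

The *tour* of a node $x$ is the following list of *tokens*:
$$\langle_x,\quad\text{the tail ports owned by }x,\quad |_x,\quad\text{the head ports owned by }x\text{ and the tours of its children},\quad\rangle_x .$$
The fourth part can be in any order. We call $\langle_x$, $|_x$ and $\rangle_x$ the *markers* of $x$. The tour of $T$ is the tour of $s_{goal}$ and has $N=\Theta(m)$ tokens.

Give $\langle_x$ the length of the pointer of $x$ as its weight, and give $\rangle_x$ the negative of this length. Finite values are then prefix sums of weights, plus the edge length in the case of a head port.

We keep the tours of the current forest in balanced search trees, as in [9], together with a set $U$ of ports. Each search-tree node stores the total weight of its segment and the port of $U$ with the smallest value relative to the start of the segment. It then takes $O(\log m)$ worst-case time to change a pointer or length, add an edge, look up a value, add or remove a port of $U$, or find a port of $U$ with the smallest finite value. Thus, $U$ is a priority queue whose priorities follow the values automatically.

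Separately, for each $j\geq0$ with $4^j\le N$, we partition the tour of $T$ into intervals, called the *blocks* of level $j$. The blocks of level 0 are single tokens. A block of level $j\ge1$ is a concatenation of blocks of level $j-1$, its *children*, and has at least $4^j$ and fewer than $3\cdot4^j$ tokens. Thus, a block has at most 11 children, and the top level has at most three blocks.

For blocks $X$ and $Y$ of the same level, possibly equal, the *group* $(X,Y)$ consists of the edges $e$ with $q(e)\in X$ and $p(e)\in Y$. We store only nonempty groups, and each block lists the groups in which it occurs. The *children* of a group are the $O(1)$ groups one level lower that partition it. There are $O(m\log m)$ groups. A block of level $j$ occurs in at most $D_j=\min(3\cdot4^j,\,2N/4^j)$ of them, and
$$\sum_jD_j=O(\sqrt m).\tag{1}$$

Each group $G$ stores its children and two of its edges:

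- $first(G)$ minimizes $t(q(e))$, with ties broken in favor of larger $t(p(e))$;
- $crit(G)$ minimizes $t(q(e))-t(p(e))$.

Blocks and groups remain fixed during a search. They are useful for the following reason (*Invariant 1*): if a block contains no marker of a node repaired so far, then either $v-t$ is the same on all of its ports or $v=\infty$ on all of them. Indeed, the path in $T$ between the owners of two of its ports consists of the pointers of those nodes $x$ for which exactly one of the two ports lies between $\langle_x$ and $\rangle_x$. The block contains a marker of each such $x$, so the path is intact.

### 4.2 Algorithm

Figure 2 shows the implementation of ComputePlan(). It flags some blocks as *open*, and no block is open at the start of a search. Before a node is first repaired, all blocks that contain one of its markers are opened {06'}. Thus, Invariant 1 applies to every block that is not open.

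A group is *open* iff one of its blocks is. It is *active* iff it is not open but all of its proper ancestors are. A port is never opened as a block of level 0, because {08'} cannot apply when $first(G)=crit(G)$. The active groups therefore partition the edges.

A group $G$ is *queued* when it becomes active, which means that $q(first(G))$ is inserted into $U$. The port is removed when $G$ is *dismissed* or stops being active. Opening a block scans its groups. From each one that was active, it descends through the open descendants and queues the groups that have become active.

Each suspended action $x$ has a stack of groups. To create it, we split the interval of tail ports of $x$ into the maximal blocks that it contains and push all groups $(X,Y)$ for which $X$ is one of these blocks. These groups partition the outgoing edges of $x$. Each maximal block is on the top level or is a child of a block that contains $\langle_x$ or $|_x$. Thus, there are $O(1)$ of them per level, and the stack starts with $O(\sqrt m)$ groups by (1). We always keep $p(first(G))$ in $U$ for the top group $G$ of the stack.

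```
procedure ComputePlan()
{01'} queue all groups of the top level;
{02'} while U contains a port with a finite value
{03'}     z = a port of U with the smallest value;
{04'}     if z belongs to a queued group G = (X,Y)
{05'}         if first(G) is violated, with tail x
{06'}             open all blocks that contain a marker of x;
{07'}             Repair(first(G)); if x is an action, create its stack;
{08'}         else if crit(G) is violated, open X and Y;
{09'}         else dismiss G;
{10'}     else /* z belongs to the top group G = (X,Y) of an action x */
{11'}         pop G;
{12'}         if Y is open, push the children of G;
{13'}         else record first(G) for x;
{14'}         if the stack is empty, expand x, using a recorded edge
                  with the largest head-port value;
```
*Figure 2: Implementation of ComputePlan()*

**Lemma 4** *In every iteration, $v(z)\le\theta$. Every repair is that of a defect with the smallest key. The loop terminates, and no defect remains.*

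*Proof.* We use induction on the iterations, so Lemmas 2 and 3 apply to all earlier repairs.

We first show that no edge of a dismissed group is violated while the group is active (*Invariant 2*). Let $G=(X,Y)$, $p=p(first(G))$ and $q=q(first(G))$. When $G$ was dismissed, $v(p)\le v(q)\le\theta$ held and $v(q)$ was finite. By Invariant 1, the differences $v(q(e))-v(p(e))$ and $t(q(e))-t(p(e))$ differed by the same constant for all $e\in G$. Since $crit(G)$ was not violated, no edge of $G$ was.

The port $p$ is a head port or the tail port of an edge that leaves a state. Its owner was therefore settled, and $v(p)$ has not changed since. By Lemma 2, $v(q)$ has not dropped below its value at that time. By Invariant 1, the values in $Y$ are unchanged, and those in $X$ are no smaller than they were. This proves Invariant 2.

A violated edge $e$ thus belongs to a queued group $G$, and $v(q(first(G)))\le v(q(e))$ by Invariant 1. A ready action has a head port in $U$ whose value is at most its key. Hence, whenever there is a defect, $U$ contains a port of value at most $\theta$. It follows that $v(z)\le\theta$ and that the loop stops only if no defect remains. The defect in {07'} has key $v(z)$, which is therefore smallest.

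In {13'}, all ports $q(e)$ with $e\in G$ are tail ports owned by $x$, so $first(G)$ maximizes $t(p(e))$. Since $Y$ is not open, it also maximizes $v(p(e))$. All head ports of $G$ thus have values at most $v(z)\le\theta$, and their owners are settled. When the stack becomes empty, $x$ is therefore ready with a key of at most $\theta$, and {14'} performs the repair {03}.

Each iteration repairs a node, opens a block, dismisses a group or pops a group. Each group becomes active at most once and is pushed at most once. Thus, the loop terminates. ∎

The next lemma bounds the work. Its point is that a failed test in {08'} is always caused by a wrong node with a marker in one of the two tested blocks, never solely by an error elsewhere in the tree.

**Lemma 5** *A search opens at most $6\Delta$ blocks per level.*

*Proof.* Call a block *dirty* iff it contains a marker of a wrong node. There are at most $3\Delta$ dirty blocks per level, and {06'} opens only dirty blocks. Line {08'} opens at most two blocks, neither of which was open before. It suffices to show that one of them is dirty, since the other one can be charged to it.

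Suppose that neither $X$ nor $Y$ is dirty. Only wrong nodes are repaired, so Invariant 1 applies to both blocks throughout the search. Let $p=p(first(G))$ and $q=q(first(G))$. Since $first(G)$ is not violated, $v(p)\le v(q)\le\theta$. As in the proof of Lemma 4, the owner of $p$ is settled, so the values in $Y$ never change again. If $v(q)$ never changed again either, then $crit(G)$ would still be violated at the end of the search, contradicting Lemma 4.

Thus, $v(q)$ changes later, and the owner $x$ of $q$ is not settled. This is possible only if $q$ is a tail port and $x$ is an action with $v(x)=\theta$. The pointer of $x$ leads to a settled node, so $v(x)$ can change only if $x$ is suspended. Hence, $x$ is wrong.

Since $X$ is not dirty, it lies strictly between $\langle_x$ and $|_x$. Thus, $t(q(e))$ is the same for all $e\in G$. By the tie-breaking rule, $first(G)$ then minimizes $t(q(e))-t(p(e))$. Since $crit(G)$ is violated, so is $first(G)$, a contradiction. ∎

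### 4.3 Updating Blocks and Groups

Between searches, we have to support three kinds of *edits*: changing a length, adding an edge, and changing a pointer of $T$. The last one moves the tour of a node into the tour of its new parent. A second copy of the search trees from Section 4.1 supplies the values $t$ during the edits.

After a search, we apply the new pointers to $T$ in the order of their expansions. This keeps $T$ a tree. Indeed, when $x$ was expanded, the path from its new parent to $s_{goal}$ avoided $x$ and used only pointers that were original or had been set by earlier expansions.

**Lemma 6** *The blocks and groups can be updated in $O(\sqrt m\log m)$ time per edit and built from scratch in $O(m\log^2m)$ time.*

*Proof.* An edit cuts the tour in $O(1)$ places and rearranges the pieces. It also *touches* $O(1)$ tokens, namely new ports, the head port of an edge whose length changes, and markers whose weights change. We treat touched tokens as new. The *seams* are the $O(1)$ junctions of pieces, places next to touched tokens, and ends of the new tour.

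We proceed from level 0 upward. On level 0, we keep all untouched tokens. On level $j\geq1$, we keep an old block if it has not been cut and all of its children were kept. The remaining blocks of level $j-1$ form maximal runs. If a run has fewer than $4^j$ tokens, we discard an adjacent kept block and add its children to the run. Such a block exists because $N\ge4^j$, and it makes the run long enough.

We then divide each run greedily. We close a block as soon as it has at least $4^j$ tokens and attach any remainder to the last block. Each new block has fewer than $4^j+3\cdot4^{j-1}+4^j<3\cdot4^j$ tokens. When $N$ first reaches $4^j$, the new level consists of a single block.

By induction, every token of a new block of level $j$ is within $8\cdot4^j$ positions of a seam. Before the runs are extended, their tokens are touched, or belong to a cut block, or belong to a block with a discarded child. They are thus within $3\cdot4^j+8\cdot4^{j-1}=5\cdot4^j$ positions of a seam. Extending a run adds at most $3\cdot4^j$. Hence, $O(1)$ blocks per level are discarded or created, and parent and neighbor links locate them in constant time per level.

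Differences of $t$ between ports of a kept block depend only on its tokens, their weights and the lengths at its head ports, so they are unchanged. A group between two kept blocks therefore retains its edges, its children, $first$ and $crit$.

We delete the groups of the discarded blocks. A new port forms one group on level 0. For a new block on a higher level, we scan the groups of its children and collect them according to the parent of their other block. This yields its groups and their children. We choose $first$ and $crit$ from those of the children, with $O(1)$ value lookups per child. By (1), all of this takes $O(\sqrt m\log m)$ time. Treating all blocks as new builds the $O(m\log m)$ groups in $O(m\log^2m)$ time. ∎

*Proof of Theorem 1(c).* By Lemma 4, Figure 2 implements Figure 1. By Lemma 5 and (1), $O(\Delta\sqrt m)$ groups become open, and scanning the groups of all opened blocks takes $O(\Delta\sqrt m)$ time.

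Every group that is queued, pushed or visited during a descent is of one of three kinds: a group of the top level, a child of an open group, or one of the $O(\sqrt m)$ initial stack entries of a wrong action. Each group is handled $O(1)$ times, apart from one additional test per repair, and each time at a cost of $O(\log m)$. Each repair needs $O(\log m)$ further time to change a pointer and locate the blocks at the markers.

The search, including the final clearing of flags and of $U$, thus takes $O((1+\Delta\sqrt m)\log m)$ time. Since there are only $O(m\log m)$ groups, it also takes $O(m\log^2m)$ time.

There are $k$ edits before the search and $\Delta$ edits after it. If either number exceeds $\sqrt m\log m$, we rebuild the structures instead of performing those edits one by one. Lemma 6 now gives both time bounds and the bound for the first search. The groups dominate the space, and distances are value lookups. ∎

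## 5 Using Minimax Plan Repair to Implement the Parti-Game Algorithm

For each discretization, we build the initial tree and perform a first search. The agent then executes the action to which its current state points. If it observes an unknown outcome, we add the corresponding edge and call ComputePlan() with $k=1$. Moves of the agent require no other work, because the pointers are optimal for all states. The unsolvable states, which determine how the cells are refined, are exactly those that give up.

Suppose that the agent observes $R$ new outcomes under one discretization and that the resulting searches change $P$ pointers in total. By Theorem 1, the total search time for this discretization is
$$O\big(m\log^2m+(R+P)\sqrt m\log m\big),$$
where $m$ is the final size of the domain.

## 6 Analytical Comparison

After a complete search, a node can become wrong only if one of its outgoing edges is added or changes its length, or if the distance of one of its successors changes. Thus, $\Delta$ counts only nodes at which an algorithm that maintains all distances has something to re-evaluate. The corridor from Section 2 shows that $\Delta$ can be zero when all distances change.

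On the other hand, our expansions can be more expensive than those of Minimax LPA\*, which can be faster when few distances change or its heuristics are very informative. One can guard against this by interleaving the steps of the two algorithms. Each works through the sequence of replanning tasks on its own copy of the domain, and the agent uses the plan of whichever finishes the current task first. The total time is then within a constant factor of the smaller of their total times on that sequence.

Finally, a reduction in the style of [12] indicates where the factor $\sqrt m$ comes from.

**Theorem 2** *The product of two Boolean $n\times n$ matrices can be read off from $O(n^2)$ searches, each with $k=1$ and $\Delta\le1$, in a deterministic domain of size $\Theta(n^2)$ with at most two actions per state.*

*Proof.* Let $M$ be the first matrix. For $1\le i,j\le n$, create corridors $u_{i,n}\to\dots\to u_{i,0}$ and $w_{j,n}\to\dots\to w_{j,0}$ with unit costs. The states $u_{i,0}$ and $w_{j,0}$ move to the goal at costs $x_i$ and $y_j$, all initially 1. If $M_{ij}=1$, add a move from $u_{i,j}$ to $w_{j,i}$ with cost $n+2j-i$. Then
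$$gd(u_{i,j})=j+\min\big(\{x_i\}\cup\{n+j'+y_{j'}: 1\le j'\le j,\ M_{ij'}=1\}\big).$$

For each column $z$ of the second matrix, set $y_j=1$ if $z_j=1$ and $y_j=n+2$ otherwise, one cost at a time. No optimal action changes. Then, for each $i$, raise $x_i$ to $2n+2$, read $gd(u_{i,n})$, and restore $x_i$. The distance is below $3n+2$ iff $M_{ij}=z_j=1$ for some $j$. In both searches, the only state whose optimal action changes is $u_{i,j}$ for the smallest such $j$, if there is one. ∎

An algorithm with $O(m^{1/2-\delta})$ time per search of this kind and $O(m^{3/2-\delta})$ preprocessing time would thus itself multiply Boolean matrices in $O(n^{3-2\delta})$ time. This is not a lower bound, since algebraic methods achieve subcubic time, but it is an obstacle for combinatorial algorithms such as ours. It is future work to extend the time bound to heuristic search and to compare the implementations experimentally.
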